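# An Exact Criterion for Noise Prediction in Linear Models with Targets Bounded in Mean Square

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform prior over target functions prevents data from revealing anything about additive noise. We determine how much linear information about the target removes this obstacle. Suppose that the $N$ target values satisfy $m$ known linear constraints, that their prior is uniformly bounded in mean square, and that the noise is i.i.d. and centered, with an exponential moment. Let $\lambda$ be the first Dirichlet eigenvalue of the section of $[-1,1]^N$ by the span of the constraints. We prove that every two such noise distributions can be told apart, uniformly over these priors, if and only if $\lambda\to\infty$. The same condition characterizes posterior consistency for countable priors over noise distributions. For uniformly random constraints it reads $m\gg\sqrt{N/\log N}$. If $\lambda\to0$, a single target prior can make Gaussian and certain non-Gaussian noise asymptotically indistinguishable, even when the variance is predicted consistently.

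**Keywords:** No Free Lunch, Noise Prediction, Linear Models, Dirichlet Eigenvalue.

*How many constraints on the target does it take to reveal the noise?*

| The $m$ constraints | $\lambda$ | Necessary and sufficient condition |
|---|---|---|
| The target agrees on $m$ disjoint pairs | $\pi^2m/8$ | $m\to\infty$ |
| The target sums to zero on $m$ disjoint blocks of size $N/m$ | $\pi^2m^2/(4N)$ | $m\gg\sqrt N$ |
| Uniformly random | See theorem 6.3 | $m\gg\sqrt{N/\log N}$ |

Table 1: Three instances of theorem 4.7.

## 1 Introduction

No Free Lunch theorems say that successful inference requires prior knowledge (Wolpert, 1996). Magdon-Ismail (2000) showed that this applies to the noise: under a uniform prior over targets, the posterior over noise distributions equals the prior. That paper ends by calling for a study of what other priors make possible. We give an exact answer when the prior knowledge consists of a linear model and a mean square bound on the target values.

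The noise variance can often be estimated without learning the target (Dicker, 2014; Chatterjee, 2015; Kong & Valiant, 2018). In a linear model with $p$ parameters, it suffices that $m=N-p\to\infty$. The noise distribution is harder. Higher cumulants have long been estimated from residuals (Anscombe, 1961; McCullagh & Pregibon, 1987). The empirical distribution of the residuals is consistent when $p/N\to0$, but is distorted as the dimension grows (Bickel & Freedman, 1983; Mammen, 1996). El Karoui and Purdom (2018) proposed deconvolving the residuals when $p/N$ has a limit below one. For repeated inputs, one can use the identity of Kotlarski (1967), as developed by Li and Vuong (1998). We know of no earlier necessary and sufficient condition for our setting.

Our criterion applies to every sequence of linear models. Intersect the cube $[-1,1]^N$ with the space of residuals, and let $\lambda$ be the lowest eigenvalue of the Dirichlet Laplacian on the resulting polytope. For target priors bounded in mean square, all pairs of centered noise distributions with exponential moments can be distinguished exactly when $\lambda\to\infty$. Table 1 shows that counting the constraints does not decide the matter. It also shows that the noise can be identified when nearly all $N$ degrees of freedom of the target are unknown.

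Section 2 gives an example that explains the scale $\sqrt N$. Section 3 defines the problem and collects facts about $\lambda$. Section 4 proves a No Free Lunch theorem for small $\lambda$, and then its converse. Section 5 discusses the scope of the results. The appendix treats an explicit estimator and random constraints.

## 2 An Example Using Residuals and Outputs

Let $y=f+\xi\in\mathbf R^N$, where $f$ lies in a known subspace of codimension $m$. Let $R$ be the projection onto its orthogonal complement, so that $Ry=R\xi$. For a centered noise distribution $P$, put

$$\kappa_P(t)=\frac{E[\xi_1e^{it\xi_1}]}{E[e^{it\xi_1}]}.$$

This is $-i$ times the logarithmic derivative of the characteristic function. Whatever the value of $f_j$,

$$E[\xi_je^{ity_j}\mid f]=\kappa_P(t)\,E[e^{ity_j}\mid f].\tag{1}$$

This suggests the estimate

$$\hat\kappa(t)=\frac{\sum_j(Ry)_j\,e^{ity_j}}{\sum_jR_{jj}\,e^{ity_j}}.\tag{2}$$

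For repeated inputs, (2) is a form of Kotlarski's identity. Products of outputs and residuals also underlie the variance estimates of Kline, Saggio and Sølvsten (2020).

If $f$ is bounded and $t$ is small, the denominator in (2) has order $m$, while the numerator differs from $\kappa_P(t)$ times the denominator by $O(\sqrt N)$. Thus $m\gg\sqrt N$ suffices in every linear model (theorem 6.2).

The following heuristic explains the obstruction. Skewness of the noise shows up as a correlation between the residuals and the squared outputs. A prior can hide it by letting the variance of $f_j$ vary in a random pattern $b$ taken from the residual space. Small shifts of $b$ must be hard to detect, so its distribution needs small Fisher information. Variances are nonnegative and have bounded means, which effectively confines $b$ to a cube. The least total Fisher information of a distribution on the cube section is $4\lambda$. We will show that this construction works, and that no other prior can hide the noise once $\lambda\to\infty$.

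## 3 Problem Set Up

The inputs are fixed, and we identify a target with its vector of values. We observe

$$y=f+\xi,\qquad f\in V,$$

where $V\subset\mathbf R^N$ is a known subspace. Let $W=V^\perp$ and $m=\dim W$. Let $R$ be the projection onto $W$, and $r_j=Re_j$. The indices $j,l$ refer to data points, and $i=\sqrt{-1}$. We will often use

$$v_j=\langle v,r_j\rangle\quad(v\in W),\qquad \Big|\sum_jc_jr_j\Big|^2\le\sum_jc_j^2 .$$

Let $\Pi(C)$ be the set of priors $\pi$ on $V$ with $E_\pi f_j^2\le C^2$ for all $j$. It includes the point mass at any target in $V$ bounded by $C$.

The noise is independent of $f$ and has i.i.d. coordinates with distribution $P$. Call $P$ *admissible* if it has mean zero and $Ee^{t|\xi_1|}<\infty$ for some $t>0$. Then $\kappa_P$ is analytic near zero, and its values on any interval $[0,t_0]$ determine $P$.

Write $\rho_{\pi,P}$ for the distribution of $y$. The *overlap* of two distributions is the mass of their minimum, which equals $1-\mathrm{TV}$. Constants $c$ may change from line to line, but never depend on $N$ or $V$.

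For a convex set $A\subset W$ with nonempty interior, define

$$\lambda(A)=\inf_h\frac{\int_W|\nabla h|^2}{\int_Wh^2},$$

over nonzero compactly supported Lipschitz functions vanishing outside $A$. Our criterion involves

$$B=W\cap[-1,1]^N,\qquad\lambda=\lambda(B),\tag{3}$$

with $\lambda=0$ if $m=0$. The eigenvalue is translation invariant, decreases as the set grows, and satisfies $\lambda(tA)=\lambda(A)/t^2$. We also use two published results.

* For convex bodies, $\lambda((1-t)A+tA')\le(1-t)\lambda(A)+t\lambda(A')$ when $0\le t\le1$ (Brascamp & Lieb, 1976).
* For nonempty open sets, $\inf_x\lambda(A\cap(A'+x))\le\lambda(A)+\lambda(A')$ (Lieb, 1983).

**Lemma 3.1** *There is a random vector $b\in B$ such that every smooth $F:B\to W$ satisfies*

$$|E\operatorname{div}F(b)|\le2\sqrt\lambda\,\sup_B|F|.\tag{4}$$

*Moreover, $\sum_{j,l}|R_{jl}|^3\le\sum_j|r_j|^4\le4\lambda$.*

PROOF: Give $b$ the density $h^2$, where $h$ is the normalized first eigenfunction of $B$. Then $E\operatorname{div}F(b)=-2\int h\langle F,\nabla h\rangle$, and (4) follows by Cauchy–Schwarz. Taking $F(b)=b_jr_j$ in this identity gives $|r_j|^4\le4\int\langle r_j,\nabla h\rangle^2$, and the right sides sum to $4\lambda$. Finally, use $|R_{jl}|\le(|r_j|^2+|r_l|^2)/2$ and $\sum_lR_{jl}^2=|r_j|^2$. ■

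For $S\subset\{1,\dots,N\}$, let $B_S=\{v\in W:|v_j|\le1\text{ for }j\in S\}$.

**Lemma 3.2** *If $S$ is random and $\Pr[j\in S]\ge1/4$ for every $j$, then $\lambda\le45\,E\lambda(B_S)$.*

PROOF: Let $A_x=B_S\cap(5B+x)$. By symmetry and convexity, $\frac12A_x+\frac12(-A_x)\subset B_S\cap5B$. The two results above therefore give

$$\lambda(B_S\cap5B)\le\inf_x\lambda(A_x)\le\lambda(B_S)+\lambda/25 .$$

The Minkowski average of $B_S\cap5B$ over $S$ lies in $4B$, because $\frac14\cdot1+\frac34\cdot5=4$. Hence $\lambda/16\le E\lambda(B_S)+\lambda/25$. ■

## 4 No Free Lunch and Its Converse

### 4.1 Small Eigenvalues

Fix $K>0$ and $\sigma>\sigma_0>0$. Let $\nu$ be a finite measure on $[-K,K]$ with $\int x^2d\nu\le\sigma^2-\sigma_0^2$. Define $P_\nu$ as the distribution of a centered compound Poisson variable with jump intensity $\nu$, plus an independent centered Gaussian of variance $\sigma^2-\int x^2d\nu$. All these distributions are admissible and have variance $\sigma^2$, and $P_0$ is Gaussian.

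Draw $b$ as in lemma 3.1. Given $b$, let $Z$ have independent centered compound Poisson coordinates with intensities

$$(2K+b_jx)\,\nu(dx).\tag{5}$$

This is the hiding pattern of section 2.

**Lemma 4.1** *For $t\in[0,1]$, let $X^t$ and $\xi^t$ have i.i.d. coordinates with distributions $P_{(1-t)\nu}$ and $P_{t\nu}$, independently of each other and of $(b,Z)$. Put*

$$y^t=(I-R)(Z+X^t)+\xi^t .$$

*Then $\mathrm{TV}(y^0,y^t)\le c\,t\sqrt\lambda$, where $c$ depends only on $K,\sigma,\sigma_0$.*

PROOF: Let $T$ be smooth and compactly supported, with $|T|\le1$. It suffices to bound the derivative of $ET(y^t)$ by $c\sqrt\lambda$. Write $y=y^t$ and $q_j=e_j-r_j$, and define

$$\mathcal L_vT=\int\Big[T(\cdot+xv)-T-x\partial_vT-\tfrac{x^2}2\partial_v^2T\Big]d\nu,\qquad
\mathcal M_vT=\int x\big[T(\cdot+xv)-T-x\partial_vT\big]d\nu .$$

Differentiating characteristic functions gives

$$\frac d{dt}ET(y)=\sum_jE(\mathcal L_{e_j}-\mathcal L_{q_j})T(y).$$

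Taylor's formula along $q_j+ur_j$ gives

$$(\mathcal L_{e_j}-\mathcal L_{q_j})T=\mathcal M_{q_j}\partial_{r_j}T+\int_0^1(1-u)\int x^2\big[\partial_{r_j}^2T(\cdot+xq_j+uxr_j)-\partial_{r_j}^2T\big]d\nu\,du.\tag{6}$$

The vector $y$ contains an independent summand $\sigma_0G$, with $G$ standard Gaussian.

*The first term.* Let $F(b)=E[R\nabla T(y)\mid b]$, which is defined and smooth for $b\in(-2,2)^N$. Integration by parts in $G$ gives $|F|\le1/\sigma_0$. By (5),

$$\partial F_j/\partial b_j=E[\mathcal M_{q_j}\partial_{r_j}T(y)\mid b].$$

Since $F$ takes values in $W$, the sum of these derivatives is its divergence on $W$. By (4), the first terms of (6) contribute at most $2\sqrt\lambda/\sigma_0$.

*The remainder.* Set

$$H_j(a)=\partial_a^2\exp\Big(\frac{a\langle G,r_j\rangle}{\sigma_0}-\frac{a^2|r_j|^2}{2\sigma_0^2}\Big).$$

The Gaussian shift formula gives $E\,\partial_{r_j}^2T(y+v+ar_j)=E[T(y+v)H_j(a)]$ for fixed $v$. Also,

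$$E[H_j(a)H_l(a')]=\partial_a^2\partial_{a'}^2\exp(aa'R_{jl}/\sigma_0^2).$$

Expanding the exponential shows that, for $|a|\le K$,

$$EH_j(a)^2\le c|r_j|^4,\qquad\big|E[(H_j(a)-H_j(0))(H_l(a)-H_l(0))]\big|\le c|R_{jl}|^3.\tag{7}$$

For fixed $u$, the inner integrals in (6) have total expectation

$$\sum_j\int x^2E\big[(T(y+xq_j)-T(y))H_j(ux)\big]d\nu+\int x^2E\Big[T(y)\sum_j(H_j(ux)-H_j(0))\Big]d\nu .$$

The second part is at most $c\sqrt\lambda$ in absolute value, by (7) and lemma 3.1.

For the first part, adding a jump $x$ to $Z_j$ moves $y$ by $xq_j$. The Mecke formula states that a Poisson process $\mathcal N$ of intensity $\mu$ satisfies

$$E\int h(x)[\Phi(\mathcal N+\delta_x)-\Phi(\mathcal N)]\,d\mu=E\Big[\Phi(\mathcal N)\int h\,d(\mathcal N-\mu)\Big]$$

(Last & Penrose, 2017, chapter 4). Apply it conditionally on $(G,b)$. The first part becomes $E[T(y)\sum_jJ_j]$, where $J_j$ is the compensated integral of $x^2H_j(ux)/(2K+b_jx)$ over the jumps of $Z_j$. The $J_j$ are conditionally independent and centered. Hence

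$$E\Big(\sum_jJ_j\Big)^2\le c\sum_j|r_j|^4\le c\lambda .$$

Cauchy–Schwarz completes the proof. ■

**Theorem 4.2 (No Free Lunch beyond the variance)** *Fix $P_{\nu_1},\dots,P_{\nu_n}$ as above and $\epsilon>0$. There are constants $C,c$ such that every linear model has a prior $\pi\in\Pi(C)$ with the following property. For every prior $g$ on $\{P_0,P_{\nu_1},\dots,P_{\nu_n}\}$,*

$$E\,\mathrm{TV}\big(g(\cdot\mid y),g\big)\le\epsilon+c\sqrt\lambda .$$

*The constant $c$ does not depend on $\epsilon$.*

PROOF: Put $\nu_0=0$ and draw $(a_0,\dots,a_n)$ uniformly from $\{0,\dots,A-1\}^{n+1}$. For each $k$, take $a_k$ independent vectors with i.i.d. $P_{\nu_k}$ coordinates. For each $k\ge1$, also take an independent vector $Z$ built from $\nu_k$ as in (5). Let $X$ be the sum of all these vectors, and let $\pi$ be the distribution of $(I-R)X$. The coordinates of $X$ are centered and uncorrelated, so

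$$Ef_j^2\le\max_lEX_l^2\le(n+1)A\sigma^2+3nK\sigma^2=:C^2 .$$

By lemma 4.1 with $t=1$, we may change the noise from $P_0$ to $P_{\nu_k}$ while replacing $(a_0,a_k)$ by $(a_0+1,a_k-1)$, at a cost of $c\sqrt\lambda$ in total variation. This shift leaves the range of the counts with probability at most $2/A$. Thus

$$\mathrm{TV}(\rho_{\pi,P_0},\rho_{\pi,P_{\nu_k}})\le2/A+c\sqrt\lambda .$$

The expected distance between posterior and prior equals $\sum_Pg(P)\,\mathrm{TV}\big(\rho_{\pi,P},\sum_Qg(Q)\rho_{\pi,Q}\big)$, which is at most twice this bound. Take $A\ge4/\epsilon$. ■

### 4.2 Large Eigenvalues

We now start from arbitrary priors that confuse two noise distributions, and deduce that $\lambda$ is bounded. Lemma 4.4 extracts random variables whose distribution is nearly invariant under a flow indexed by $W$. That invariance is expressed through functions that are affine in each coordinate. Lemma 4.5 converts it into near invariance under translations, which yields a test function for $\lambda$.

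On $\mathbf C=\mathbf R^2$, fix the probability density $k(z)\propto\exp(-\sqrt{1+|z|^2}/16)$. Its gradient and Hessian satisfy

$$|k'|\le k/16,\qquad\|k''\|\le k/8.\tag{8}$$

Define the absolute constants $J=\int(\partial_1k)^2/k$ and $\eta=\min\{1/64,J/16\}$.

**Definition 4.3** *Let $\Delta\in\mathbf C\setminus\{0\}$. A $\Delta$-mask consists of jointly distributed variables $a_j\in[-1,1]$, $s_j\in\mathbf C$ with $|s_j|=1$, and a square integrable $\Xi\in W$, such that*

$$|1-s_j|^2\le8(1-a_j),\qquad E(1-a_j)\le\eta/2,\tag{9}$$

*and*

$$E\sum_jr_j\,\Gamma_jF=E[F\,\Xi]\tag{10}$$

*for every real function $F(a,s)$ that is affine in each pair $(a_j,s_j)\in\mathbf R^3$. Here $\Gamma_j$ differentiates along $s_j\mapsto e^{t\Delta}s_j$ at $t=0$.*

**Lemma 4.4** *Let $P\ne Q$ be admissible with the same variance $\sigma^2$, and let $C,\delta>0$. There are $\Delta\ne0$ and $c$, depending only on $P,Q,C,\delta$, with the following property. If $\rho_{\pi,P}$ and $\rho_{\pi',Q}$ have overlap at least $\delta$ for some $\pi,\pi'\in\Pi(C)$, then there is a $\Delta$-mask with $E|\Xi|^2\le c$.*

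PROOF: The function $\psi=\kappa_Q-\kappa_P$ is analytic near zero and not identically zero, and $\psi(0)=\psi'(0)=0$. Therefore

$$\Delta=\psi(2\omega)-2\psi(\omega)\ne0$$

for all small $\omega>0$. Choose an integer $M\ge2$, a number $\tau_0>0$, and then such an $\omega$, so that

$$\frac1{M+1}+2\tau_0+\frac{\omega^2(C^2+\sigma^2)}2\le\frac{\eta\delta^2}{16}\tag{11}$$

and neither characteristic function vanishes on $[-M\omega,M\omega]$.

Give the circle $\mathbf T=\mathbf R/2\pi\mathbf Z$ its uniform probability measure. For $\tau\in[\tau_0,2\tau_0]$, let

$$w(x)=1+e^{-\tau}\sum_{0<|n|\le M}\Big(1-\frac{|n|}{M+1}\Big)e^{inx}.$$

This is a mixture of the Fejér kernel and the uniform density, so $\theta\le w\le M+1$, where $\theta=1-e^{-\tau_0}$. Given $y$, draw $x\in\mathbf T^N$ with density $\prod_jw(x_j-\omega y_j)$.

*Step 1: a variance bound.* For bounded $U:\mathbf T^N\to W$, let $u(y)=E[U(x)\mid y]$. This is a trigonometric polynomial in each $y_j$. Let $L_j^P$ multiply $e^{in\omega y_j}$ by $\kappa_P(n\omega)$, and set

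$$\mathcal S_P=\langle y,u(y)\rangle-\sum_jL_j^Pu_j(y).$$

We claim that, under noise $P$ and uniformly in $f\in V$ and $\tau$,

$$E\mathcal S_P^2\le c\,E|U(x)|^2.\tag{12}$$

Fix $f$. Since $\langle f,u\rangle=0$, we have $\mathcal S_P=\sum_jY_j$, where $Y_j=\xi_ju_j-L_j^Pu_j$. Let $E_j$ average over $\xi_j$. By (1), $E_jY_j=0$. Consequently $EY_jY_l=E(Y_j-E_lY_j)(Y_l-E_jY_l)$, and

$$E\mathcal S_P^2\le\sum_{j,l}E(Y_j-E_lY_j)^2.\tag{13}$$

Now $Y_j$ is obtained from $U_j$ by applying one operator in each coordinate.

* In coordinate $j$, the operator has a kernel bounded by $c(1+|\xi_j|)$. It has bounded norm from $L^2(x_j)$ to $L^2(\xi_j)$, because $x_j$ has density at least $\theta$.
* In coordinate $l\ne j$, the operator is $h\mapsto E[h(x_l)\mid\xi_l]$. It preserves constants and means. It multiplies variances by at most $1-\theta$, because with probability $\theta$ the variable $x_l$ is drawn independently of $\xi_l$.

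Take the orthogonal (Hoeffding) decomposition $U_j=\sum_AU_{j,A}$ in the coordinates other than $j$. These two properties give

$$\sum_lE(Y_j-E_lY_j)^2\le c\sum_A(1+|A|)(1-\theta)^{|A|}EU_{j,A}^2\le c\,EU_j^2 .$$

With (13), this proves (12). The same argument applies to $Q$.

*Step 2: the overlap.* Let $\rho=\min(\rho_{\pi,P},\rho_{\pi',Q})$. Let $\mu_0$ and $\bar\mu$ be the densities of $x$ induced by $\rho$ and by $\rho_{\pi,P}+\rho_{\pi',Q}$.

Let $A_j$ multiply $e^{inx_j}$ by $\psi(n\omega)$ for $|n|\le M$, and by zero otherwise. It is convolution in $x_j$ with a bounded real function. Define $\mathcal D=\sum_jr_jA_j^*$. By (12),

$$\int\langle U,\mathcal D\mu_0\rangle=\int(\mathcal S_P-\mathcal S_Q)\,d\rho\le c\Big(\int|U|^2\bar\mu\Big)^{1/2}.$$

Taking $U=\mathcal D\mu_0/\bar\mu$ gives

$$\int|\mathcal D\mu_0|^2/\bar\mu\le c.\tag{14}$$

*Step 3: reweighting.* We need the same density in the numerator and denominator of (14). Put $h=\mu_0/\bar\mu\le1$. Write $x^{(j)}$ for $x$ with $x_j$ replaced by $\tilde x_j$, and set

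$$\mathcal E(x)=\sum_j\int\big(h(x^{(j)})-h(x)\big)^2d\tilde x_j .$$

Since $\partial_\tau w=1-w$, both $\mu_0$ and $\bar\mu$ solve $\partial_\tau p(x)=\sum_j\int(p(x^{(j)})-p(x))\,d\tilde x_j$. It follows that

$$\frac d{d\tau}\int\frac{\mu_0^2}{\bar\mu}=\int\big(2h\,\partial_\tau\mu_0-h^2\partial_\tau\bar\mu\big)=-\int\mathcal E\bar\mu .$$

As $0\le\int\mu_0^2/\bar\mu\le1$, we can fix $\tau$ with $\int\mathcal E\bar\mu\le1/\tau_0$.

Let $\mu=h\mu_0$. The bounds on $w$ give $\mu_0(x^{(j)})\le c\mu_0(x)$, and hence

$$|\mathcal D\mu-h\mathcal D\mu_0|^2\le\sum_j|A_j^*\mu-hA_j^*\mu_0|^2\le c\,\mu_0^2\,\mathcal E .$$

Since $h^2/\mu=1/\bar\mu$ and $\mu_0^2/\mu=\bar\mu$,

$$\int\frac{|\mathcal D\mu|^2}\mu\le2\int\frac{|\mathcal D\mu_0|^2}{\bar\mu}+c\int\mathcal E\bar\mu\le c .$$

Cauchy–Schwarz gives $\int\mu\ge\delta^2/2$. From now on draw $x$ from the normalization of $\mu$, and put $\Xi_0=\mathcal D\mu/\mu$. Then

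$$E|\Xi_0|^2\le c,\qquad E\sum_jr_jA_jF=E[F\,\Xi_0]\tag{15}$$

for bounded $F$. Before normalization, $\mu$ is dominated by the density of $x$ under $\rho_{\pi,P}$. Under that density, the mean of $1-\cos x_j$ is at most the left side of (11). Therefore $E(1-\cos x_j)\le\eta/8$.

*Step 4: three copies.* Take independent copies $x,x',x''$ and define

$$a_j=\frac{\cos(x_j+x_j')+\cos(x_j+x_j'')}2,\qquad s_j=e^{i(2x_j+x_j'+x_j'')},$$

$$\Xi=\Xi_0(x)-\Xi_0(x')-\Xi_0(x'').$$

For complex numbers of modulus one, $|1-zz'|^2\le2|1-z|^2+2|1-z'|^2$. This gives both parts of (9).

Let $A_j',A_j''$ act on the second and third copies. The operator $A_j-A_j'-A_j''$ annihilates $1$ and $a_j$. It multiplies $s_j$ by $\Delta$, and $\bar s_j$ by $\bar\Delta$. It thus agrees with $\Gamma_j$ on the functions in definition 4.3, and (10) follows from (15). ■

**Lemma 4.5** *Every $\Delta$-mask satisfies $\lambda\le c\,E|\Xi|^2$, where $c$ depends only on $\Delta$.*

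PROOF:

*Step 1: a sequential channel.* We generate $z_1,\dots,z_N$ from the mask. Each $z_j$ is either one of three symbols $+,-,\circ$ or a complex number. Define

$$\hat a_j=E[a_j\mid z_{<j}],\qquad\hat s_j=E[s_j\mid z_{<j}].$$

Fix a smooth $\vartheta:\mathbf R\to[0,\pi/2]$ that equals $0$ on $(-\infty,1-2\eta]$ and $\pi/2$ on $[1-\eta,\infty)$. Whenever $\vartheta(\hat a_j)>0$, (9) gives $E[|1-s_j|^2\mid z_{<j}]\le16\eta$, so $|1-\hat s_j|\le1/2$. In that case put

$$\beta_j=\log\hat s_j,\qquad\varepsilon_j=s_j/\hat s_j-1,$$

using the principal logarithm. Then

$$|\beta_j|\le1,\qquad|\varepsilon_j|\le3,\qquad E[|\varepsilon_j|^2\mid z_{<j}]\le64\eta.\tag{16}$$

Given the mask and $z_{<j}$, draw $z_j$ from

$$K_j=\begin{cases}\frac14(1\pm a_j/2),&z_j=\pm,\\[2pt]\frac12\cos^2\vartheta(\hat a_j),&z_j=\circ,\\[2pt]\frac12\sin^2\vartheta(\hat a_j)\,\big[k(z_j-\beta_j)-k'(z_j-\beta_j)\cdot\varepsilon_j\big],&z_j\in\mathbf C.\end{cases}\tag{17}$$

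By (8) and (16), this is a probability density with respect to counting and Lebesgue measure. It is affine in $(a_j,s_j)$. The density $q_j$ of $z_j$ given only $z_{<j}$ is therefore (17) with $a_j$ replaced by $\hat a_j$ and $\varepsilon_j$ by zero. The joint density is

$$q=\prod_jq_j=E\prod_jK_j .$$

Let $S=\{j:z_j\in\mathbf C\}$. By (9) and Markov's inequality, $\Pr[\hat a_j\ge1-\eta]\ge1/2$. Hence

$$\Pr[j\in S]\ge1/4.\tag{18}$$

The construction is regular enough to differentiate. In Bayes' formula, the factors that do not involve the mask cancel. The remaining factors, $1\pm a_l/2$ and $1-(k'/k)\cdot\varepsilon_l$, lie in $[1/2,3/2]$. By induction, $\hat a_j$ and $\hat s_j$ are smooth with bounded first derivatives wherever the density of $z_{<j}$ is positive. These bounds may depend on $N$. They serve only to show that $\sqrt q$ is Lipschitz and that the second moments below are finite.

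*Step 2: two computations of Fisher information.* Let $v\in W$ act by $z_j\mapsto z_j+\Delta v_j$ for $j\in S$. Write $\partial_v$ for the derivative along this action, and $\nabla$ for the corresponding gradient in $W$. Define

$$M_j=\nabla\log q_j,\qquad D_j=(\nabla+r_j\Gamma_j)\log K_j .$$

Since the kernels integrate to one, $M_j$ is centered given $z_{<j}$, and $D_j$ is centered given $z_{<j}$ and the whole mask. Applying (10) to $\prod_jK_j$ for fixed $z$ gives

$$\sum_jM_j=\nabla\log q=E\Big[\sum_jD_j-\Xi\ \Big|\ z\Big].$$

Orthogonality and Jensen's inequality now yield

$$E|\nabla\log q|^2=\sum_jE|M_j|^2\le E|\Xi|^2+\sum_jE|D_j|^2.\tag{19}$$

For $j\in S$, put $d_j(v)=\partial_v\beta_j-\Delta v_j$. Let $\|d_j\|^2$ be the sum of $|d_j(v)|^2$ over an orthonormal basis of $W$. We compare three contributions to (19).

First, when $z_j=\pm$ we have $D_j=0$. The contribution of these symbols to $E[|M_j|^2\mid z_{<j}]$ lies between $|\nabla\hat a_j|^2/8$ and $|\nabla\hat a_j|^2/6$.

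Second, differentiating the factors $\cos^2\vartheta$ and $\sin^2\vartheta$ contributes the same amount, $2E[\vartheta'(\hat a_j)^2|\nabla\hat a_j|^2]$, to $E|M_j|^2$ and to $E|D_j|^2$. There is no cross term with the bracket in (17), since that bracket is itself a probability density.

Third, condition on $z_{<j}$ and on $j\in S$. The latter event carries no further information about the mask. Since $k$ is radial, the factor $k(z_j-\beta_j)$ in $q_j$ contributes $J\|d_j\|^2$. Under $\partial_v+v_j\Gamma_j$, the variables $z_j-\beta_j$ and $\varepsilon_j$ have derivatives $-d_j(v)$ and $-(1+\varepsilon_j)d_j(v)$. The leading terms in the derivative of the bracket therefore cancel, leaving

$$k''[d_j(v),\varepsilon_j]+k'\cdot\big(\varepsilon_jd_j(v)\big).$$

By (8), this has absolute value at most $k|\varepsilon_j||d_j(v)|/4$, while the bracket is at least $k/2$. Its contribution to the conditional second moment of $D_j$ is thus at most

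$$\tfrac18E[|\varepsilon_j|^2\mid z_{<j}]\,\|d_j\|^2\le8\eta\|d_j\|^2\le\tfrac J2\|d_j\|^2 .$$

Substituting the three contributions into (19) gives

$$\frac18\sum_jE|\nabla\hat a_j|^2+\frac J2E\sum_{j\in S}\|d_j\|^2\le E|\Xi|^2 .$$

This bounds every contribution to $\sum_jE|M_j|^2$ as well. Hence

$$E|\nabla\log q|^2+E\sum_{j\in S}\|d_j\|^2\le c\,E|\Xi|^2.\tag{20}$$

*Step 3: a test function.* We average over cutoffs, a device also used by Lieb (1983). Let $\chi(t)=\cos(\pi t/2)$ on $[-1,1]$, and zero elsewhere. Introduce real variables $t_j$ for $j\in S$, on which $v$ acts by $t_j\mapsto t_j+v_j$. Set

$$\Phi(z,t)=\sqrt{q(z)}\prod_{j\in S}\chi\big(t_j-\operatorname{Re}(\beta_j/\Delta)\big).$$

Using $\int\chi^2=1$, $\int\chi\chi'=0$, $\int\chi'^2=\pi^2/4$ and (20), we obtain

$$\int|\nabla\Phi|^2\le\frac14E|\nabla\log q|^2+\frac{\pi^2}{4|\Delta|^2}E\sum_{j\in S}\|d_j\|^2\le c\,E|\Xi|^2.\tag{21}$$

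The function $\Phi$ vanishes unless $|t_j|\le L:=1+1/|\Delta|$ for all $j\in S$.

Fix $S$ and the symbols outside $S$. Let $W_S$ be the span of $\{r_j:j\in S\}$. Its orthogonal complement in $W$ acts trivially, and $W_S$ acts freely by translations. On each orbit, $\Phi$ is supported in a translate of $2L(B_S\cap W_S)$. The set $B_S$ is a cylinder over $B_S\cap W_S$, so the two have the same first eigenvalue. Applying its definition on every orbit and integrating by Fubini's theorem gives

$$\int|\nabla\Phi|^2\ge\frac{E\lambda(B_S)}{4L^2}.$$

Combine this with (21), (18) and lemma 3.2. ■

**Theorem 4.6** *For admissible $P\ne Q$ and $C,\delta>0$, there is a finite $\Lambda(P,Q,C,\delta)$ with the following property. In every linear model with $\lambda>\Lambda$,*

$$\mathrm{TV}(\rho_{\pi,P},\rho_{\pi',Q})>1-\delta\qquad\text{for all }\pi,\pi'\in\Pi(C).$$

PROOF: For equal variances, apply lemmas 4.4 and 4.5. Otherwise, use $|Ry|^2/m$, which is unbiased for the noise variance and has variance at most $c/m$. An overlap of at least $\delta$ then forces $m\le c/\delta$. Since $B$ contains a cube of side $2/\sqrt m$, we have $\lambda\le\pi^2m^2/4$. ■

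### 4.3 The Criterion

**Theorem 4.7** *Fix $C>0$. Let $V_N\subset\mathbf R^N$ be any sequence of linear models, with eigenvalues $\lambda_N$ and prior classes $\Pi_N(C)$. The following are equivalent.*

1. *$\lambda_N\to\infty$.*
2. *For every two distinct admissible noise distributions, there are tests between them whose error probabilities tend to zero uniformly over $\Pi_N(C)$.*
3. *For every sequence $\pi_N\in\Pi_N(C)$, every prior $g$ on a countable set of admissible distributions, and every $P$ with $g(P)>0$, we have $g(P\mid y)\to1$ in probability under $\rho_{\pi_N,P}$.*

PROOF:

*1 implies 2.* Add independent standard Gaussian noise to the data. The two noise distributions remain distinct and admissible. Each hypothesis is now a convex set of distributions with densities. For two convex dominated sets, the infimum over tests of the sum of worst case errors equals the supremum of pairwise overlaps (Kraft, 1955). This tends to zero by theorem 4.6.

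*2 implies 3.* Let $o_N(Q)$ be the overlap of $\rho_{\pi_N,P}$ and $\rho_{\pi_N,Q}$, which tends to zero for $Q\ne P$. Bayes' formula gives

$$g(P)\,E_P[1-g(P\mid y)]\le\sum_{Q\ne P}\min\{g(Q),o_N(Q)\}.$$

The right side tends to zero by dominated convergence.

*3 implies 1.* Suppose that $\lambda_N$ is bounded along a subsequence. Apply lemma 4.1 with $\nu=\delta_1$, $K=\sigma_0=1$ and $\sigma^2=2$. For a fixed small $t>0$, we have $\mathrm{TV}(y^0,y^t)\le1/2$ along that subsequence. Both target priors satisfy $Ef_j^2\le5$. Under their equal mixture, the data distributions for the distinct noises $P_0$ and $P_{t\nu}$ have overlap at least $1/4$. The posterior therefore cannot be consistent at both. Rescaling target and noise by $C/\sqrt5$ contradicts statement 3. ■

In the first two rows of table 1, $B$ is an $m$-dimensional cube of side $2\sqrt2$ and $2\sqrt{N/m}$ respectively, which gives the stated eigenvalues. The last row follows from theorem 6.3.

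## 5 Discussion

Predicting the noise level and predicting the noise distribution require very different amounts of prior knowledge. Consider random constraints with $1\ll m\ll\sqrt{N/\log N}$. The variance is estimated consistently. Yet theorem 4.2 supplies a target prior, bounded in mean square, under which the posterior probability that the noise is Gaussian barely moves. Once $m\gg\sqrt{N/\log N}$, no such prior can conceal any fixed difference between admissible distributions.

Three limits of the results should be kept in view. First, theorem 4.7 concerns pairs and countable priors of noise distributions, and its tests come from a minimax argument. Theorem 6.2 gives an estimator that is uniformly consistent over a nonparametric class, under a condition implied by $\lambda/\log N\to\infty$. We have not shown that $\lambda\to\infty$ alone suffices for that stronger conclusion.

Second, the bound on the target is in mean square. Sufficiency covers targets with $|f_j|\le C$, but the priors used for necessity have unbounded support. We do not claim necessity under a hard bound.

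Third, the target is assumed to belong to the linear model. A corresponding criterion for nonlinear prior knowledge is not established here.

## 6 Appendix

### 6.1 Estimating the Noise Distribution

Assume $m\ge1$, and define

$$\gamma=\max_D\operatorname{tr}\big[(RDR)^{1/2}\big],$$

over nonnegative diagonal matrices $D$ of trace one. This is a concave maximization, and $D=I/N$ shows that $\gamma\ge m/\sqrt N$.

At a maximizer, put $H=(RDR)^{1/2}$. It is invertible on $W$. Otherwise, mixing $D$ with $I/N$ at weight $\epsilon$ would gain order $\sqrt\epsilon$ and lose only $O(\epsilon)$. The first order optimality condition, as in optimal design (Kiefer, 1974), is

$$r_j^TH^{-1}r_j\le\gamma\quad\text{for all }j.\tag{22}$$

Let $T=H^{-1}RD$. Its range lies in $W$. The matrix $D^{1/2}RH^{-2}RD^{1/2}$ is a projection, so $T^TT\preceq D$. Therefore

$$T_{jj}\ge0,\qquad\operatorname{tr}T=\gamma,\qquad\|T\|_F\le1,\qquad|Ts|\le\|s\|_\infty\quad(s\in\mathbf C^N).\tag{23}$$

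**Theorem 6.1** *In every linear model, $\gamma^2/4\le\lambda\le40\,\gamma^2\log(4N)$.*

PROOF: The lower bound is (4) with $F(b)=Tb$.

For the upper bound, let $p$ be the centered Gaussian density on $W$ with covariance $(\gamma H)^{-1}$. Then $\int|\nabla\sqrt p|^2=\gamma^2/4$. By (22), every coordinate has variance at most one, and $|r_j|^2\le\|H\|\gamma\le\gamma^2$.

Put $L=\sqrt{2\log(4N)}$ and $\chi(v)=\min\{1,(L+1-\|v\|_\infty)_+\}$. Then $|\nabla\chi|\le\gamma$, and a union bound gives $\int\chi^2p\ge1/2$. The test function $\chi\sqrt p$ yields $\lambda((L+1)B)\le5\gamma^2$. Finally, $(L+1)^2\le4L^2$. ■

Let $\mathcal P_K$ be the set of centered distributions with $Ee^{|\xi_1|/K}\le2$. Their variances are at most $2K^2$, so their characteristic functions have modulus at least $3/4$ on $[0,t_*]$, where $t_*=1/(2K)$. The weighted version of (2) uses

$$A_1(t)=\sum_{j,l}y_jT_{jl}e^{ity_l},\qquad A_0(t)=\sum_jT_{jj}e^{ity_j}.$$

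Choose $\hat P\in\mathcal P_K$ measurably so as to minimize $\int_0^{t_*}|A_1-\kappa_{\hat P}A_0|^2dt$ to within one.

**Theorem 6.2** *Fix $C,K>0$. If $\gamma\to\infty$, then $\hat P\to P$ in probability in the Wasserstein distance $W_1$, uniformly over $P\in\mathcal P_K$ and $\pi\in\Pi(C)$. In particular, this holds if $m/\sqrt N\to\infty$ or $\lambda/\log N\to\infty$.*

PROOF: Condition on $f$, and put $s_l=e^{ity_l}$. Since $f^TT=0$,

$$A_1-\kappa_PA_0=\sum_jT_{jj}(\xi_j-\kappa_P)s_j+\sum_{j\ne l}T_{jl}\xi_jEs_l+\sum_{j\ne l}T_{jl}\xi_j(s_l-Es_l).$$

The first sum has independent terms, centered by (1), so its second moment is at most $c\|T\|_F^2$. The second is a linear form in $\xi$ whose coefficients have norm at most two, by (23). The third has second moment at most $c\|T\|_F^2$, since terms with different unordered pairs $\{j,l\}$ are orthogonal. Thus $E|A_1-\kappa_PA_0|^2\le c$, and the definition of $\hat P$ gives

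$$E\int_0^{t_*}|\kappa_{\hat P}-\kappa_P|^2|A_0|^2dt\le c .$$

Also $\operatorname{Re}A_0(t)\ge\gamma-\frac{t^2}2\sum_jT_{jj}y_j^2$. Given $\epsilon>0$, Markov's inequality supplies $t_0=t_0(\epsilon,C,K)\in(0,t_*]$ such that $|A_0|\ge\gamma/2$ on $[0,t_0]$ with probability at least $1-\epsilon$. With probability at least $1-2\epsilon$, therefore,

$$\int_0^{t_0}|\kappa_{\hat P}-\kappa_P|^2dt\le\frac c{\epsilon\gamma^2}.$$

The class $\mathcal P_K$ is compact in $W_1$, and $P\mapsto\kappa_P\in L^2[0,t_0]$ is continuous and injective. Its inverse is uniformly continuous, which proves the theorem. ■

### 6.2 Random Constraints

A design matrix with $N-m$ independent standard Gaussian columns has a uniformly distributed residual space.

**Theorem 6.3** *Let $W$ be uniformly distributed among subspaces of dimension $m$, where $1\le m\le N^{2/3}$. There are absolute constants $c_1,c_2>0$ such that, with probability $1-O(N^{-2})$,*

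$$c_1\frac{m^2\log N}N\le\lambda\le c_2\frac{m(m+\log N)\log N}N .$$

*Consequently, for any sequence $1\le m_N\le N$, almost surely, $\lambda_N\to\infty$ if and only if $m_N^2\log N/N\to\infty$, and $\lambda_N\to0$ if and only if $m_N^2\log N/N\to0$.*

PROOF: Realize $W$ as the range of an $N\times m$ standard Gaussian matrix $G$. By standard Gaussian tail bounds, with probability $1-O(N^{-2})$ its singular values lie in $[\sqrt N/2,3\sqrt N]$ and all its rows have squared norm at most $c(m+\log N)$. On this event, $|r_j|^2\le c(m+\log N)/N$. Since

$$\gamma^2\le m\operatorname{tr}H^2\le m\max_j|r_j|^2,$$

theorem 6.1 gives the upper bound.

For a fixed unit vector $v$ and large $N$,

$$\Pr\big[\|Gv\|_\infty\le\tfrac12\sqrt{\log N}\big]\le(1-N^{-1/5})^N\le e^{-N^{4/5}}.$$

The unit sphere has a $1/N$-net of size at most $(3N)^m$. A union bound and $\|G\|\le3\sqrt N$ show that $\|Gv\|_\infty\ge\frac14\sqrt{\log N}$ for all unit $v$, with the required probability. Thus $B$ lies in a Euclidean ball of radius $12\sqrt{N/\log N}$. Applying (4) to $F(b)=b$ gives the lower bound.

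The last assertions follow from the Borel–Cantelli lemma, together with $\lambda\ge m^2/(4N)$ when $m>N^{2/3}$. ■
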